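# FACTOR IMPUTATION WITHOUT TALL AND WIDE BLOCKS: DISTANCE, DEPENDENCE, AND EIGENVALUE GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tall-wide procedure of Bai and Ng (2021) imputes missing values by matching the factors of two overlapping blocks. This paper asks how far such matching can be carried when no unit is always observed and no period is complete. We assume a fixed number of strong factors, independent bounded factors and loadings, and weakly dependent sub-Gaussian errors. For every missing pattern, we construct two models that generate the same data but whose common components differ by an amount given by a shortest path. In a rotating panel of $h$ blocks of side $m$, the minimax error at the far corner is of order $\min\{1,m^{-1/2}+h/m\}$. Suppose also that second moments are stationary, that there are at least two factors, and that the eigenvalue gaps are known to be at least $\delta\le1$. The order is then $m^{-1/2}+\min\{1,h/m,(m\delta)^{-2/3}\}$ for $h\le m\exp(c\min\{m^2\delta^2,m\})$, and no estimator is uniformly consistent beyond a horizon of the same exponential order. The same rates hold for average treatment effects when the control group rotates.

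## 1 Introduction

Many panels replace their members as they go. Surveys rotate households, and firms enter and leave administrative records. The \textsc{tall-wide} (TW) algorithm of Bai and Ng (2021) does not apply to such data, because it needs $N_o$ units that are always observed and $T_o$ periods in which every unit is observed. Its main step, however, is a rotation that aligns two overlapping blocks, and this step can be repeated. The question is how many repetitions an approximate factor model can support.

Consider a chain of $h$ overlapping blocks of side $m$, with independent bounded factors and loadings and weakly dependent sub-Gaussian errors. We show that each link costs an error of order $1/m$ and that no estimator can prevent these errors from adding up. The obstacle is a failure of identification. It has a version for every missing pattern, in which the loss is measured by a shortest path.

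The answer changes under two conditions that play a minor role for the common component in Bai and Ng. One is block stationarity, which they use to simplify asymptotic variances. The other is that the eigenvalues of $\Sigma_F\Sigma_\Lambda$ are distinct, which they use only to tell the factors apart. With two or more factors, stationarity alone does not improve the rate. Combined with an eigenvalue gap, it extends the range of imputation exponentially. For an $N\times N$ rotating panel, the results are as follows.

| Model | Block size for uniformly consistent imputation |
|---|---|
| Approximate factor model | $m/\sqrt N\to\infty$ is necessary and sufficient |
| Stationary, two or more factors, ties allowed | $m/\sqrt N\to\infty$ is necessary and sufficient |
| Stationary, fixed eigenvalue gap | The threshold is of order $\log N$ |

We also obtain the minimax rate as a function of the gap. When $m\asymp N^a$ with $0<a<1/2$, the critical gap is of order $\sqrt{\log N}/m$. This is far below the $m^{-1/2}$ sampling error of the eigenvalues of a single block.

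Chaining is not new. Bishop and Yu (2014) and Chang, Zheng and Allen (2022) give error bounds that are exponential in the number of blocks. The closest result is that of Zheng and Tang (2024). For independent errors, they obtain a remainder linear in the chain length, and an entrywise rate $\sqrt{\log m/m}$ for chains of length up to about $\sqrt{m/\log m}$. Our first upper bound is a variant of theirs for dependent errors. What we add is that the linear term cannot be removed in an approximate factor model, together with matching upper and lower bounds under stationarity.

Section 2 states the assumptions. Section 3 treats the model without stationarity, and Section 4 the model with it. Section 5 considers treatment effects, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

For units $i=1,\dots,N$ and periods $t=1,\dots,T$, let
$$X_{it}=C_{it}+e_{it},\qquad C_{it}=\Lambda_i'F_t,$$
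where $\Lambda_i,F_t\in\mathbb R^r$ and $r$ is known. The set of observed cells is nonrandom. Unit $j$ is observed in the periods $\mathcal T_j$, and $T_j=|\mathcal T_j|\ge1$.

We write $\|\cdot\|$ for the Euclidean or operator norm. Fix a constant $M$ that is sufficiently large given $r$. The letters $c$ and $K$ denote positive constants that depend only on $(r,M)$ and may change from line to line. The same is true of the constants in $O(\cdot)$ and $\asymp$.

**Assumption W** (approximate factor model).

(a) The vectors $\Lambda_i$ and $F_t$ are mutually independent and have norm at most $M$. All eigenvalues of $E\Lambda_i\Lambda_i'$ and $EF_tF_t'$ are at least $1/M$.

(b) For every real array $(a_{js})$ and every cell $(i,t)$,
$$E\Big[\exp\Big(\sum_{j,s}a_{js}e_{js}\Big)\,\Big|\,\Lambda,F\Big]\le\exp\Big(M\sum_{j,s}a_{js}^2\Big),\qquad \sum_{j,s}\big|E(e_{it}e_{js}\mid\Lambda,F)\big|\le M .$$

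**Assumption S** (stationarity with gap $\delta\in[0,1]$). There are unknown matrices $\Sigma_\Lambda$ and $\Sigma_F$ such that $E\Lambda_i\Lambda_i'=\Sigma_\Lambda$ and $EF_tF_t'=\Sigma_F$ for all $i$ and $t$. Consecutive eigenvalues of $\Sigma_F\Sigma_\Lambda$ differ by at least $\delta$. When $r=1$ we set $\delta=1$.

Assumption W is a finite-sample counterpart of Assumptions A and C of Bai and Ng. It asks for more than they do in requiring independent factors and light tails. This strengthens our lower bounds and narrows our upper bounds. Assumption S corresponds to the second-moment part of their Assumption D, with a quantitative form of their eigenvalue condition. The value $\delta=0$ allows ties.

Let $\mathcal W$ be the set of laws satisfying W, and $\mathcal S_\delta$ the set satisfying both W and S. For a given pattern and cell, the minimax risk is
$$\mathcal R(\mathcal P)=\inf_{\hat C}\sup_{\mathbb P\in\mathcal P}E|\hat C-C_{it}|,$$
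where $\hat C$ ranges over all functions of the observed data.

## 3 Missing Data without Complete Rows or Columns

Existing theory for approximate factor models keeps the missing cells close to the observed ones. Cahan, Bai and Ng (2023) dispense with the wide block but retain the tall one. Xiong and Pelger (2023) require every pair of units to be observed together. For independent Gaussian errors, Yan and Wainwright (2024) obtain optimal entrywise inference under staggered adoption.

Longer paths have been studied in other models. For additive effects, Jochmans and Weidner (2019) relate accuracy to the connectivity of the observation graph, and Chen, Xi and Yu (2024) show that the minimax squared error is governed by effective resistance. Lei and Ross (2023) identify counterfactual means in short factor panels from overlapping cohorts, under restrictions that identify each cohort's factor space. In these settings, more units or more paths reduce the error. We show that part of the error in an approximate factor model cannot be reduced in this way.

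### 3.1 A Lower Bound for Every Pattern

For periods $s\ne t$, define
$$d(s,t)=\min\sum_{l=1}^k\frac1{T_{j_l}} .$$
The minimum is over sequences of units $j_1,\dots,j_k$ such that $s\in\mathcal T_{j_1}$, $t\in\mathcal T_{j_k}$, and consecutive units share an observed period. It is infinite if there is no such sequence. Put $d(t,t)=0$ and $d_{it}=\min_{s\in\mathcal T_i}d(s,t)$.

Our examples rest on the fact that one unit's data can be read in two ways. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, regarded as $\mathbb R^1$ or $\mathbb R^2$ with inner product $\langle x,y\rangle=\mathrm{Re}(\bar xy)$.

**Lemma 1.** *Fix a unit $j$ and a number $\phi\in\mathbb K$. For $s\in\mathcal T_j$, let $f_s,\psi_s\in\mathbb K$ satisfy $|f_s|\le4$ and $|\psi_s-\phi|\le1/T_j$. Put $b=T_j^{-1/2}$ and $a=\sqrt{1-b^2}$. For $(z_1,z_2)\in\mathbb K^2$, let $(z_1^*,z_2^*)=(az_1+bz_2,\,-bz_1+az_2)$. Then*
$$\langle f_s,z_1\rangle+\langle g_s,z_2\rangle=\big\langle f_s\exp(\psi_s),\,z_1^*\exp(-\bar\phi)\big\rangle+\langle g_s^*,z_2^*\rangle, \tag{1}$$
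*where $g_s$ and $g_s^*$ depend only on $(f_s,\psi_s-\phi,T_j)$ and have modulus at most $16/\sqrt{T_j}$.*

Take $(z_1,z_2)$ uniform on the unit sphere. Each side of (1) is then a common component plus a small error with summable autocovariances. The two readings disagree about the factor by a relative amount $1/T_j$ over the life of the unit. This is the errors-in-variables ambiguity of Frisch (1934) and Reiersøl (1950). It is negligible within one block, but it accumulates along a path.

**Proposition 1.** *The following hold for every missing pattern.*

*(a) For each cell $(i,t)$, two laws in $\mathcal W$ can be coupled so that their observed data are identical and their values of $C_{it}$ differ by at least $\min\{1,d_{it}\}$. Hence $\mathcal R(\mathcal W)\ge\frac12\min\{1,d_{it}\}$. Under both laws the errors are independent across units.*

*(b) Let $r=1$. Consider all pairs of laws in $\mathcal W$ that have nonrandom factors $F$ and $F^*$ and give the observed data the same distribution. Over these pairs,*
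$$\sup\Big|\frac{F_t^*}{F_s^*}-\frac{F_t}{F_s}\Big|\asymp\min\{1,d(s,t)\}.$$

Part (b) shows that, with one factor, $d$ gives the exact order of the worst-case identification failure. The distance depends only on which sets $\mathcal T_j$ occur in the panel. Sampling more units of the same types does not reduce it, and neither does adding paths of the same length.

### 3.2 Chains and Rotating Panels

A *chain* of width $m$ and odd length $h\ge3$ from $i$ to $t$ consists of disjoint sets $V_0,\dots,V_h$ of size $m$ with $i\in V_0$ and $t\in V_h$. The even sets are cohorts of units and the odd sets are windows of periods. Every cell between $V_{k-1}$ and $V_k$ is observed. The pattern of Bai and Ng has length three: it leads from the incomplete units to the complete periods, then to the complete units, and then to the incomplete periods.

A *rotating panel* has the same structure, with cohorts of $n$ units, windows of $w$ periods, and no other observations. We put $m=\min(n,w)$ and call a cell in $V_0\times V_h$ a *corner cell*. For $h=7$ the pattern is
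$$\begin{array}{c|cccc}&V_1&V_3&V_5&V_7\\\hline V_0&\checkmark&&&?\\V_2&\checkmark&\checkmark&&\\V_4&&\checkmark&\checkmark&\\V_6&&&\checkmark&\checkmark\end{array}$$

Given a chain, let $Z_k$ be $1/m$ times the data matrix with rows $V_{k-1}$ and columns $V_k$. Let $\Xi_k$ be $1/\sqrt m$ times the $m\times r$ matrix of loadings or factors of $V_k$. Then $Z_k=\Xi_{k-1}\Xi_k'+E_k$, where $mE_k$ is a block of errors.

**Algorithm CTW** (chained TW).

1. For $1\le k\le h-1$, let $W_k$ hold the $r$ leading right singular vectors of $Z_k$.
2. For $2\le k\le h-1$, put $B_k=W_{k-1}'Z_kW_k$. Put $x=m^{-1/2}W_1'(X_{is})_{s\in V_1}$ and $y=m^{-1/2}W_{h-1}'(X_{jt})_{j\in V_{h-1}}$.
3. Output $x'(B_2')^{-1}B_3(B_4')^{-1}\cdots B_{h-2}(B_{h-1}')^{-1}y$, truncated to $[-M^2,M^2]$. Output zero if this is undefined.

**Lemma 2.** *Let Assumption W hold and let $m\ge K$. Put $G_k=W_k'\Xi_k$ and $S_k=\Xi_k'\Xi_k$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Kh\exp(-cm)$ on which, for all $k$, $\|G_k\|+\|G_k^{-1}\|\le K$ and*
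$$B_k=G_{k-1}(I+\Delta_k)G_k',\qquad x=G_1(\Lambda_i+\alpha),\qquad y=G_{h-1}(F_t+\beta),$$
$$\|\Delta_k\|\le K\big(\|\Xi_{k-1}'E_k\Xi_k\|+1/m\big),\qquad\|G_k'G_k-S_k\|\le K/m .$$
*Moreover, $E[\|\Delta_k\|1_{\mathcal G}]\le K/m$ and $E[(\|\alpha\|^2+\|\beta\|^2)1_{\mathcal G}]\le K/m$.*

The unknown matrices $G_k$ cancel in Step 3, which gives the following result.

**Proposition 2.** *If a chain of width $m$ and length $h$ joins $i$ to $t$, then CTW has risk at most $K\min\{1,m^{-1/2}+h/m\}$ over $\mathcal W$. At a corner cell of a rotating panel,*
$$\mathcal R(\mathcal W)\asymp\min\{1,\ m^{-1/2}+h/m\}.$$

Every chain has $h<(N+T)/m$. Consistency therefore holds whenever a chain exists with $(\sqrt N+\sqrt T)/m\to0$. This is the growth condition in Assumption B of Bai and Ng, with $m$ in place of $\min(N_o,T_o)$. It thus gives consistency without a tall or a wide block, and the rotating panel shows that it cannot be weakened for this purpose.

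**Remark 1.** Suppose instead that $C_{it}=a_i+b_t$. Take the mean of row $i$ in the first block, the means of the interior blocks, and the mean of column $t$ in the last block. Their alternating sum is unbiased, and its squared weights sum to $2/m+(h-2)/m^2$. Under the same Assumption W(b), its error is $O(m^{-1/2}+\sqrt h/m)$. Additive effects can therefore be carried across $o(m^2)$ links, and interactive effects across only $o(m)$.

## 4 Stationarity and the Eigenvalue Gap

The example in Proposition 1 lets the scale of the factor drift. Stationarity rules this out, but with two factors the basis can still turn slowly. An eigenvalue gap makes such turning detectable. An estimator should therefore balance agreement between neighboring blocks against agreement with common second moments.

Under Assumption S we may change the basis so that
$$\Sigma_\Lambda=\Sigma_F=\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r),\qquad\sigma_a^2-\sigma_{a+1}^2\ge\delta. \tag{2}$$
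To do so, write $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}=U\Sigma^2U'$ and put $A=\Sigma^{1/2}U'\Sigma_\Lambda^{-1/2}$. Replace $(\Lambda_i,F_t)$ by $(A\Lambda_i,(A')^{-1}F_t)$. This leaves the data and $C_{it}$ unchanged and affects only constants.

A *candidate* is a list $\gamma=(\tilde G_1,\dots,\tilde G_{h-1},\tilde\Sigma)$ of $r\times r$ matrices. These matrices and their inverses have norm at most $K_0$, and $\tilde\Sigma$ is diagonal with positive nonincreasing entries. We choose $K_0$ so that the truth $\gamma^0=(G_1,\dots,G_{h-1},\Sigma)$ is a candidate on $\mathcal G$. A candidate has residuals
$$\tilde\Delta_k=\tilde G_{k-1}^{-1}B_k(\tilde G_k')^{-1}-I,\qquad\tilde R_k=\tilde G_k'\tilde G_k-\tilde\Sigma .$$
For $\delta>0$ and an interval $J\subset\{1,\dots,h-1\}$ with an even number of elements, define
$$Q_J(\gamma)=\sum_{k:\ k-1,k\in J}\|\tilde\Delta_k\|+\frac1{\delta|J|}\max_{j\in J}\Big\|\sum_{\substack{k\in J,\ k\le j\\ k\equiv j\ (\mathrm{mod}\ 2)}}\tilde R_k\Big\| .$$

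**Lemma 3.** *There is a constant $c_0>0$ with the following property. Suppose that (2) and $\mathcal G$ hold, that $\delta|J|\ge1$, and that a candidate $\gamma$ satisfies $Q:=Q_J(\gamma^0)+Q_J(\gamma)\le c_0$. Then there is a diagonal matrix $\Theta$ with diagonal entries $\pm1$ such that*
$$\|G_k^{-1}\tilde G_k-\Theta\|\le KQ\le\tfrac12\qquad\text{for all }k\in J .$$

On each interval, only $r$ signs remain undetermined. Signs can be passed from one interval to the next without accumulating error, as in the stitching of community labels by Chen, Kamath, Suh and Tse (2016). We use long intervals to carry the signs, and a shorter interval at each end to obtain the rate.

**Algorithm STW** (stationary TW). Let $\eta$ be a small constant and $K_1$ a large one, both chosen in the Appendix. If $m\delta<K_1$, use CTW. Otherwise put $\ell=2\lceil(m/\delta^2)^{1/3}\rceil$, and use CTW if $h-1<\ell$. In the remaining case:

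1. Put $L=\min\{h-1,2\lceil\eta m\rceil\}$. Cover $\{1,\dots,h-1\}$ by a family $\mathcal J$ of at most $3h/L$ intervals with $L$ elements each, so that consecutive intervals intersect.
2. Let $J_0$ and $J_1$ be the first and last $\ell$ indices. Minimize $Q_{J_0}(\gamma)+Q_{J_1}(\gamma)$ over the candidates that satisfy $Q_J(\gamma)\le c_0/2$ for all $J\in\mathcal J$.
3. Output $(\tilde G_1^{-1}x)'(\tilde G_{h-1}^{-1}y)$, truncated to $[-M^2,M^2]$. Output zero if no candidate is feasible.

**Proposition 3.** *Consider a corner cell of a rotating panel, and put*
$$\rho=m^{-1/2}+\min\Big\{1,\ \frac hm,\ (m\delta)^{-2/3}\Big\},\qquad\kappa=\min\{m^2\delta^2,\ m\}.$$

*(a) For every $h$, $\mathcal R(\mathcal S_\delta)\ge c\rho$.*

*(b) If $h\le m\exp(c\kappa)$, then STW has risk at most $K\rho$ over $\mathcal S_\delta$. This part holds for any pattern with a chain of width $m$ and length $h$ from $i$ to $t$.*

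*(c) If $h\ge Km\exp(8\kappa)$, then $\mathcal R(\mathcal S_\delta)\ge c$.*

Both exponents come from one calculation. By Lemma 1, serial correlation can hide a turn of order $1/m$ per link. A turn through the angle $\epsilon$ thus occupies about $m\epsilon$ windows, or $m^2\epsilon$ periods. Each period supplies information of order $\delta^2\epsilon^2$ against the turn, for a total of $m^2\delta^2\epsilon^3$. Turns of order $(m\delta)^{-2/3}$ therefore cannot be reliably detected.

A half turn restores the second moments and reverses the signs of two factors. It is exponentially unlikely to go unnoticed at a given place, but a long panel offers many places. The device of a slow turn is familiar from spin-wave arguments in statistical physics (Mermin and Wagner, 1966), and the cube root arises as it does in Lipschitz regression.

In particular, the $m^{-1/2}$ rate that Bai and Ng obtain for their missing block survives across exponentially many links if $\delta\ge m^{-1/4}$. The next result restates the thresholds in terms of the size of the panel.

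**Corollary 1.** *Consider a corner cell of a rotating panel with $n=w=m$ and $N=T\to\infty$.*

*(i) $\mathcal R(\mathcal W)\to0$ if and only if $m/\sqrt N\to\infty$. For $r\ge2$, the same is true of $\mathcal R(\mathcal S_0)$.*

*(ii) For fixed $\delta>0$ and large $N$, $\mathcal R(\mathcal S_\delta)\asymp m^{-1/2}$ if $m\ge K\log N$, and $\mathcal R(\mathcal S_\delta)\ge c$ if $m\le c\log N$.*

*(iii) Let $r\ge2$ and $m\asymp N^a$ with $0<a<1/2$. Then $\mathcal R(\mathcal S_\delta)\to0$ if $\delta\ge K\sqrt{\log N}/m$. It stays bounded away from zero if $\delta\le c\sqrt{(1-2a)\log N}/m$.*

**Remark 2.** The errors built from Lemma 1 have autocovariances that are $O(1/m)$ but extend over about $2m$ lags. The resulting lower bounds do not apply if the errors are known to be independent or to have short memory. Algorithm STW uses $\delta$ and $M$ and solves a nonconvex problem, and we make no claim about its computational cost. The constants in the exponents of parts (b) and (c) are not matched.

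## 5 Treatment Effects with a Rotating Control Group

Consider a rotating panel with $n=w=m$ in which $X_{it}$ is the untreated outcome. Cohort $V_0$ is treated after window $V_1$ and is followed thereafter, while the controls rotate. The treated outcomes $Y_{it}(1)$ are observed and are otherwise unrestricted. As in Bai and Ng, the target is
$$\theta_t=\frac1m\sum_{i\in V_0}\big(Y_{it}(1)-X_{it}\big),\qquad t\in V_h .$$

**Proposition 4.** *The bounds for rotating panels in Propositions 2 and 3 hold for the estimation of $\theta_t$, over the same classes and under the same conditions on $h$. The upper bounds are attained by $m^{-1}\sum_{i\in V_0}(Y_{it}(1)-\hat C_{it})$, with $\hat C_{it}$ from CTW or STW.*

The estimator of Bai and Ng converges at rate $\sqrt m$ when there are $m$ treated units and $m$ permanent controls. With rotating controls, and under Assumption W alone, this rate is attainable only for $h=O(\sqrt m)$. Averaging over the treated units does not remove the error accumulated along the chain.

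## 6 Conclusion

Weak dependence in the errors does not affect the rate at which a factor model is estimated from a tall and a wide block. It does affect the rate when the blocks form a long chain, because each link leaves a small part of the rotation unidentified. Stationary second moments correct this drift only if the eigenvalues are separated, and a very small separation is enough. For long-range imputation, block stationarity and distinct eigenvalues are therefore identifying restrictions.

## References

Bai, J. and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association* 116. arXiv:1910.06677.

Bishop, W. and B. Yu (2014). Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems* 27.

Cahan, E., J. Bai and S. Ng (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. *Journal of Econometrics* 233.

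Chang, A., L. Zheng and G. Allen (2022). Low-rank covariance completion for graph quilting with applications to functional connectivity. arXiv:2209.08273.

Chen, Y., G. Kamath, C. Suh and D. Tse (2016). Community recovery in graphs with locality. *International Conference on Machine Learning*.

Chen, Y., X. Xi and C. L. Yu (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems*. Oslo.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Jochmans, K. and M. Weidner (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Lei, L. and B. Ross (2023). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520, revised 2026.

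Mermin, N. D. and H. Wagner (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Physical Review Letters* 17.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xiong, R. and M. Pelger (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *Journal of Econometrics* 233.

Yan, Y. and M. Wainwright (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

Zheng, R. and M. Tang (2024). Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

## Appendix A

We use three standard facts.

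**(T1)** Let $A$ be a random $p\times q$ matrix with $E\exp(\lambda u'Av)\le\exp(K\lambda^2)$ for all real $\lambda$ and all unit vectors $u,v$. Then $\mathbb P(\|A\|>K'\sqrt{p+q+z})\le\exp(-z)$ for $z\ge0$, where $K'$ depends only on $K$. This follows from a union bound over two $1/4$-nets (Vershynin, 2018, Section 4.4).

**(T2)** Consider $n$ independent centered variables bounded by $K$. The probability that some partial sum exceeds $z$ in absolute value is at most $2\exp(-z^2/(2nK^2))$ (Hoeffding, 1963). We apply this entry by entry to $r\times r$ matrices.

**(T3)** The affinity $\mathcal A=\int\sqrt{pq}$ of two laws multiplies over independent coordinates, and their total variation distance satisfies $1-\mathrm{TV}\ge\mathcal A^2/2$ (Tsybakov, 2009, Section 2.4). The laws can be coupled to agree with probability $1-\mathrm{TV}$.

Throughout, the $\varepsilon_{js}$ are independent standard normal variables, independent of everything else. A rotating panel and the classes $\mathcal W$ and $\mathcal S_\delta$ keep their form when units and periods are exchanged. In lower bounds for rotating panels we therefore assume $w=m\le n$.

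**Proof of Lemma 1.** Put $f_s^\circ=f_s\exp(\psi_s-\phi)$, $g_s=(f_s^\circ-af_s)/b$ and $g_s^*=-bf_s+ag_s$. The rotation that takes $(z_1,z_2)$ to $(z_1^*,z_2^*)$ also takes $(f_s,g_s)$ to $(f_s^\circ,g_s^*)$. It preserves inner products, and
$$\langle f_s^\circ,z_1^*\rangle=\langle f_s\exp(\psi_s),z_1^*\exp(-\bar\phi)\rangle .$$
This proves (1). Since $|\exp(\psi_s-\phi)-1|\le2b^2$ and $1-a\le b^2$, we have $|g_s|\le12b$ and $|g_s^*|\le16b$. ∎

**The two readings.** To *apply Lemma 1* to unit $j$ means the following. Draw $(z_1,z_2)$ uniformly from the unit sphere of $\mathbb K^2$, independently across units and independently of $f$. For $s\in\mathcal T_j$, let $X_{js}$ be the common value in (1) plus $\varepsilon_{js}$.

- In the first reading, the factor is $f_s$, the loading is $z_1$, and the error is $\varepsilon_{js}+\langle g_s,z_2\rangle$.
- In the second, they are $f_s\exp(\psi_s)$, $z_1^*\exp(-\bar\phi)$, and $\varepsilon_{js}+\langle g_s^*,z_2^*\rangle$.

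Unobserved cells have error $\varepsilon_{js}$. The numbers $\psi_s$ and $\phi$ are nonrandom.

Both readings satisfy W(b). Given the factors and loadings, the errors are independent across units, and $z_2$ is symmetric with $|z_2|\le1$. Hence $\sum_sa_{js}\langle g_s,z_2\rangle$ is symmetric and bounded by $16(\sum_sa_{js}^2)^{1/2}$, so its exponential has mean at most $\exp(128\sum_sa_{js}^2)$. The absolute covariances of any error sum to at most $1+256$. The same argument applies to the second reading, because $(z_1^*,z_2^*)$ is also uniform on the sphere.

To reach dimension $r$, append coordinates $\Lambda_{ja}=\pm1$ and $F_{sa}=\pm a$ with independent fair signs. Use the same values in both readings, and add their products to the data.

**Proof of Proposition 1.** (a) Take $\mathbb K=\mathbb R$, $f_s=1$ and $\psi_s=\min\{1,d_{is}\}$. By the triangle inequality, $\psi$ varies by at most $1/T_j$ on $\mathcal T_j$. If $\psi$ vanishes on $\mathcal T_j$, as it does for $j=i$, give unit $j$ the loading $1$ and the errors $\varepsilon_{js}$ in both readings. To every other unit apply Lemma 1, with $\phi$ equal to one of the values of $\psi$ on $\mathcal T_j$.

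Since $0\le\psi\le1$ and $Ez_1^2=1/2$, both readings satisfy W(a). Their data are identical, and their values of $C_{it}$ differ by $\exp(\psi_t)-1\ge\psi_t$. The two risks of any estimator therefore sum to at least $\psi_t$.

(b) The lower bound follows from the same construction with $\psi_u=\min\{1,d(s,u)\}$. For the upper bound, put $\pi_u=F_u^*/F_u$. Let $v$ and $v^*$ be the values of $E\Lambda_j^2$ under the two laws. By W(a), the numbers $|F_u|$, $|\pi_u|$, $v$ and $v^*$ lie in $[c,K]$.

The errors have conditional mean zero, and the moments $EX_{ju}X_{ju'}$ agree under the two laws. Hence W(b) gives
$$\sum_{u'\in\mathcal T_j}|v-v^*\pi_u\pi_{u'}|\le K\qquad(u\in\mathcal T_j).$$
Applying this to two periods $u_1,u_2\in\mathcal T_j$ and using the triangle inequality gives $|\pi_{u_1}-\pi_{u_2}|\le K/T_j$. Summing along a shortest path gives $|\pi_t-\pi_s|\le K\min\{1,d(s,t)\}$. The quantity to be bounded equals $|F_t/F_s|\,|\pi_t-\pi_s|/|\pi_s|$. ∎

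**Proof of Lemma 2.** Let $\mathcal G$ be the event that every $S_k$ has eigenvalues at least $1/(2M)$ and every $E_k$ has norm at most $Km^{-1/2}$. Its probability is bounded as claimed by (T1) and (T2).

On $\mathcal G$, the $r$th singular value of $\Xi_{k-1}\Xi_k'$ is at least $1/(2M)$. For $m\ge K$, that of $Z_k$ is at least $1/(4M)$. Write $W_k=Z_k'U_kD_k^{-1}$, where $U_k$ and $D_k$ hold the leading left singular vectors and singular values. The component $W_k^\perp$ of $W_k$ orthogonal to the columns of $\Xi_k$ comes only from $E_k'U_kD_k^{-1}$. Therefore
$$W_k=\Xi_kS_k^{-1}G_k'+W_k^\perp,\qquad\|W_k^\perp\|\le Km^{-1/2}.$$
From $W_k'W_k=I$ we get $G_kS_k^{-1}G_k'=I+O(1/m)$. The singular values of $G_kS_k^{-1/2}$ are thus $1+O(1/m)$. This bounds $G_k$ and $G_k^{-1}$, and gives $G_k'G_k=S_k+O(1/m)$.

Put $\Psi_k=W_k(G_k')^{-1}=\Xi_kS_k^{-1}+O(m^{-1/2})$. The three identities in the lemma hold with
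$$\Delta_k=\Psi_{k-1}'E_k\Psi_k,\qquad\alpha=m^{-1/2}\Psi_1'e_{i\cdot},\qquad\beta=m^{-1/2}\Psi_{h-1}'e_{\cdot t},$$
where $e_{i\cdot}=(e_{is})_{s\in V_1}$ and $e_{\cdot t}=(e_{jt})_{j\in V_{h-1}}$. Expanding $\Psi_k$ gives the stated bound on $\Delta_k$, and also
$$\|\alpha\|\le Km^{-1/2}\|\Xi_1'e_{i\cdot}\|+Km^{-1}\|e_{i\cdot}\|.$$
By W(b), $E\|\Xi_{k-1}'E_k\Xi_k\|^2\le K/m^2$, $E\|\Xi_1'e_{i\cdot}\|^2\le K$ and $E\|e_{i\cdot}\|^2\le Km$. The vector $\beta$ is treated in the same way. ∎

**Lemma A.1.** *For every pattern and every $\delta\in[0,1]$, $\mathcal R(\mathcal W)\ge\mathcal R(\mathcal S_\delta)\ge cT_i^{-1/2}$.*

*Proof.* Let the loadings be uniform on $[-1,1]^r$, let $F_{sa}=\pm2a$ with fair signs, and let $e=\varepsilon$. The eigenvalues of $\Sigma_F\Sigma_\Lambda$ are $4a^2/3$, so this law is in $\mathcal S_\delta$. Reveal all factors and loadings except $\Lambda_{i1}$. Estimating $C_{it}$ then amounts to estimating $2\Lambda_{i1}$ from one $N(\Lambda_{i1},1/(4T_i))$ observation.

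For $\lambda\in[-1,0]$, the laws at $\lambda$ and $\lambda+T_i^{-1/2}$ are two standard deviations apart. The risks at these two points therefore sum to at least $cT_i^{-1/2}$. Integrating over $\lambda$ proves the claim. ∎

**Proof of Proposition 2.** The error never exceeds $2M^2$, so we may assume $m\ge K$. On $\mathcal G$, the untruncated estimate equals
$$(\Lambda_i+\alpha)'(I+\Delta_2')^{-1}(I+\Delta_3)\cdots(I+\Delta_{h-1}')^{-1}(F_t+\beta).$$
Let $\tau=\sum_k\|\Delta_k\|$. If $\tau\le1/2$, the matrix product is $I+O(\tau)$. If $\tau>1/2$, the truncated error is at most $4M^2\tau$. In either case the error on $\mathcal G$ is at most $K(\tau+\|\alpha\|+\|\beta\|+\|\alpha\|\|\beta\|)$. By Lemma 2, the risk is at most $K(h/m+m^{-1/2}+h\exp(-cm))$. This proves the upper bound.

In a rotating panel with $w=m$, we have $T_i=m$ and $d_{it}=(h-1)/(4m)$. Proposition 1 and Lemma A.1 give the lower bound. ∎

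### Analysis under stationarity

**Proof of Lemma 3.** Write $A^\dagger=(A')^{-1}$, $q_k=G_k^{-1}\tilde G_k$ and $R_k=G_k'G_k-\Sigma$. The matrices $q_k$ and their inverses are bounded. The definitions of the residuals give two exact identities:
$$I+\Delta_k=q_{k-1}(I+\tilde\Delta_k)q_k', \tag{A.1}$$
$$\Sigma q_k-q_k^\dagger\tilde\Sigma=q_k^\dagger\tilde R_k-R_kq_k. \tag{A.2}$$

Put $p_k=q_k$ for even $k$ and $p_k=q_k^\dagger$ for odd $k$. By (A.1),
$$\sum_{k:\ k-1,k\in J}\big(\|p_k-p_{k-1}\|+\|p_k^\dagger-p_{k-1}^\dagger\|\big)\le KQ. \tag{A.3}$$
Let $P$ and $P^\circ$ be the averages of $p_k$ and $p_k^\dagger$ over $J$. Pair consecutive indices and use (A.3). This shows that averaging over only the even indices, or only the odd ones, changes $P$ and $P^\circ$ by $O(Q/|J|)$, which is $O(\delta Q)$.

Now average (A.2) separately over the even and the odd indices in $J$. Summation by parts, (A.3), and the second term of $Q_J$ show that the right side averages to $O(\delta Q)$ in both cases. Hence
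$$\Sigma P=P^\circ\tilde\Sigma+O(\delta Q),\qquad\Sigma P^\circ=P\tilde\Sigma+O(\delta Q). \tag{A.4}$$
It follows that $\Sigma^2P-P\tilde\Sigma^2=O(\delta Q)$, that is,
$$|\sigma_a^2-\tilde\sigma_b^2|\,|P_{ab}|\le K\delta Q\qquad\text{for all }a,b. \tag{A.5}$$

By (A.3), $P=p_k+O(Q)$ for each $k\in J$. For small $c_0$ we therefore have $|\det P|\ge c$ and $P^\circ=P^\dagger+O(Q)$. Expanding the determinant shows that some permutation $\pi$ has $|P_{a\pi(a)}|\ge c$ for all $a$. By (A.5), $|\sigma_a^2-\tilde\sigma_{\pi(a)}^2|\le K\delta Q$ for all $a$. Both lists are sorted, so $|\sigma_a^2-\tilde\sigma_a^2|\le K\delta Q$ as well, and this is at most $\delta/2$ for small $c_0$.

For $a\ne b$ we now have $|\sigma_a^2-\tilde\sigma_b^2|\ge\delta/2$, and (A.5) gives $P_{ab}=O(Q)$. Consequently $|P_{aa}|\ge c$ and $P^\circ_{aa}=1/P_{aa}+O(Q)$. The diagonal of the first equation in (A.4) then gives $P_{aa}^2=1+O(Q)$.

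Thus $P=\Theta+O(Q)$ for a diagonal sign matrix $\Theta$. Since $\Theta^\dagger=\Theta$, we obtain $q_k=\Theta+O(Q)$ for both parities of $k$. A further reduction of $c_0$ makes this error at most $1/2$. ∎

**Proof of Proposition 3(b).** In the cases where STW uses CTW, we have $\min\{1,h/m\}\le K\rho$, and Proposition 2 applies. Suppose then that $m\delta\ge K_1$ and $h-1\ge\ell$. We choose $\eta$ first and $K_1$ afterwards. For large $K_1$, Lemma 2 applies, $\eta m\ge1$, and every interval used satisfies $\delta|J|\ge1$. The candidate set is compact and the criteria are continuous, so a measurable minimizer exists whenever some candidate is feasible.

*Step 1: the criterion at the truth.* Fix $J$. Collect in a vector $v$ the entries of $m\,\Xi_{k-1}'E_k\Xi_k$ for $k\in J$. The blocks are disjoint, so $v$ satisfies the hypothesis of (T1) conditionally on $(\Lambda,F)$. Lemma 2 and the Cauchy–Schwarz inequality bound the first term of $Q_J(\gamma^0)$ on $\mathcal G$ by
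$$K\big(|J|+\sqrt{|J|}\,\|v\|\big)/m .$$
When $|J|=L\le4\eta m$, this is at most $K\eta$ outside an event of probability $\exp(-\eta m)$. Here $K$ does not depend on $\eta$. Fix $\eta$ so that $K\eta\le c_0/4$.

On $\mathcal G$ we also have $R_k=S_k-\Sigma+O(1/m)$. The matrix $m(S_k-\Sigma)$ is a sum of $m$ independent, bounded, centered matrices, and different $k$ are independent. By (T2), the second term of $Q_J(\gamma^0)$ is at most $K/(m\delta)+Y_J$, where
$$\mathbb P(Y_J>z)\le K\exp(-cz^2\delta^2m|J|). \tag{A.6}$$
Take $K_1$ large enough that $K/(m\delta)\le c_0/8$.

*Step 2: feasibility.* Let $\mathcal G_1$ be the event that $\mathcal G$ holds and $\gamma^0$ is feasible. By Step 1,
$$\mathbb P(\mathcal G_1^c)\le Kh\exp(-cm)+K(h/L)\exp(-c\delta^2mL).$$
If $L=h-1$, then $\delta^2mL\ge\delta^2m\ell\ge(m\delta)^{4/3}$, and the last term is $O((m\delta)^{-2/3})$. Otherwise $L\asymp m$. In both cases, for a constant $c_2>0$,
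$$\mathbb P(\mathcal G_1^c)\le K(m\delta)^{-2/3}+K(h/m)\exp(-c_2\kappa).$$
If $h\le m\exp(c_2\kappa/2)$, the last term is at most $K\kappa^{-1/2}\le K(m^{-1/2}+(m\delta)^{-2/3})$.

*Step 3: the error.* Work on $\mathcal G_1$, and let $q_k=G_k^{-1}\tilde G_k$ refer to the minimizer. Lemma 3 applies to every $J\in\mathcal J$. Distinct sign matrices are at distance two and consecutive intervals intersect, so one matrix $\Theta$ serves for the whole chain.

Put $Q^*=Q_{J_0}(\gamma^0)+Q_{J_1}(\gamma^0)$. The minimized objective is at most $Q^*$. If $2Q^*\le c_0$, Lemma 3 applies to $J_0$ and $J_1$, necessarily with the same $\Theta$. Then $q_1$ and $q_{h-1}$ both equal $\Theta+O(Q^*)$. The untruncated estimate is
$$(\Lambda_i+\alpha)'\,q_1^\dagger\,q_{h-1}^{-1}\,(F_t+\beta),$$
and $\Theta^2=I$. The error is therefore at most $K(Q^*+\|\alpha\|+\|\beta\|+\|\alpha\|\|\beta\|)$. If $2Q^*>c_0$, the same bound holds by truncation. By Lemma 2 and (A.6),
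$$E[Q^*1_{\mathcal G}]\le K\Big(\frac\ell m+\frac1{m\delta}+\frac1{\delta\sqrt{m\ell}}\Big)\le K(m\delta)^{-2/3}.$$
The risk is thus at most $K(m^{-1/2}+(m\delta)^{-2/3})$. This equals $K\rho$, because $h\ge\ell$ and $m\delta\ge1$. ∎

**The stationary example.** Let $r\ge2$, take $\mathbb K=\mathbb C$, and write $\iota=\sqrt{-1}$. Number the windows $0,\dots,H$, where $H=(h-1)/2$. Let $\mu$ be the law of $4\exp(\iota\vartheta)$ when $\vartheta$ has density
$$\frac1{2\pi}\Big(1+\frac\delta2\cos2\vartheta\Big).$$
Its second-moment matrix is $\mathrm{diag}(8+2\delta,8-2\delta)$.

When $\phi$ is purely imaginary, the loadings in both readings of Lemma 1 are uniform on the unit disc, with second-moment matrix $I/4$. Give the units in $V_0$ the errors $\varepsilon_{js}$ and loadings uniform on the right half of the disc. These loadings have the same second moments. If the factors are independent with law $\mu$, the eigenvalues of $\Sigma_F\Sigma_\Lambda$ are $2\pm\delta/2$ and, for the appended coordinates, $9,\dots,r^2$. The resulting law is in $\mathcal S_\delta$.

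Let $\mu_\varphi$ be $\mu$ rotated through the angle $-\varphi$, and note that $\mu_\pi=\mu$. The angular densities of $\mu$ and $\mu_\varphi$ are at least $1/(4\pi)$, and they differ by at most $\delta\min\{1,|\varphi|\}/(2\pi)$. Their affinity is therefore at least
$$1-\tfrac14\delta^2\min\{1,\varphi^2\}\ge\exp\big(-\tfrac12\delta^2\min\{1,\varphi^2\}\big).$$
Compare independent draws $f_s\sim\mu$ with independent draws $f_s\sim\mu_{\varphi_b}$ for $s$ in window $b$. By (T3),
$$1-\mathrm{TV}\ge\tfrac12\exp\Big(-m\delta^2\sum_b\min\{1,\varphi_b^2\}\Big). \tag{A.7}$$

Below, $\lambda\in\mathbb C$ denotes the loading of the target unit. We use only that it is a function of the loadings in $V_0$ and that $E|\lambda|\ge c$.

**Proof of Proposition 3(a).** Lemma A.1 gives the term $m^{-1/2}$, which is all that is needed when $r=1$. For $r\ge2$, put
$$\epsilon=\min\Big\{1,\frac H{2m},(m\delta)^{-2/3}\Big\},\qquad\varphi_b=\max\Big\{0,\ \epsilon-\frac{H-b}{2m}\Big\}.$$
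Then $\varphi_0=0$, $\varphi_H=\epsilon$, and consecutive angles differ by at most $1/(2m)$. Put $\psi_s=\iota\varphi_b$ in window $b$. Apply Lemma 1 to every unit outside $V_0$, with $\phi$ equal to the value of $\psi$ in its earlier window. This is permitted because $T_j=2m$.

Under $\mathbb P_0$, draw $f_s\sim\mu$ and use the first reading. Under $\mathbb P_1$, draw $f_s\sim\mu_{\varphi_b}$ and use the second. In both cases the factors are independent with law $\mu$, so both laws are in $\mathcal S_\delta$.

Since $\epsilon\ge1/(2m)$, at most $4m\epsilon$ angles are nonzero. The exponent in (A.7) is then at most $4m^2\delta^2\epsilon^3\le4$ in absolute value. Couple the two draws of $f$ so that they agree on an event $A$ of probability at least $\frac12\exp(-4)$. Use common values, independent of this coupling, for all other random variables. On $A$ the data agree, while the targets differ in absolute value by
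$$\big|\langle f_t(\exp(\iota\epsilon)-1),\lambda\rangle\big|=4\,|\exp(\iota\epsilon)-1|\,|\lambda|\,|\cos(\vartheta_t-\vartheta_*)| .$$
Here $\vartheta_t$ is the angle of $f_t$ under $\mathbb P_0$, and $\vartheta_*$ depends only on $(\lambda,\epsilon)$. The angle $\vartheta_t$ has a bounded density. Given $\lambda$, the last factor is therefore at least $c$ outside an event of probability $\mathbb P(A)/2$. The two risks thus sum to at least $c\epsilon$. Since $H\ge h/3$, the claim follows. ∎

**Proof of Proposition 3(c).** *Case 1: $\kappa=m^2\delta^2<m$.* Here $r\ge2$. Put $L_0=\lceil2\pi m\rceil\le8m$ and $\nu=\lfloor H/L_0\rfloor$. For large $K$, the hypothesis on $h$ gives $\nu\ge\exp(8\kappa)$.

For $u=1,\dots,\nu$, segment $u$ runs from window $(u-1)L_0$ to window $uL_0$. For $\omega\in\{0,1\}^\nu$, let the angle $\varphi_b^\omega$ start at zero, increase by $\omega_u\pi/L_0$ at each step of segment $u$, and stay constant after the last segment. It is a multiple of $\pi$ in every window that is not interior to a segment.

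Generate the data from $f$ as follows. To each cohort within a segment, apply Lemma 1 with $\psi_s-\phi$ equal to $0$ in its earlier window and $\iota\pi/L_0$ in its later window. After the last segment, use $\psi_s-\phi=0$. This rule does not depend on $\omega$.

Under $\mathbb P_\omega$, draw $f_s\sim\mu_{\varphi_b^\omega}$ in window $b$ and declare the factor to be $f_s\exp(\iota\varphi_b^\omega)$. Use the second reading in segments with $\omega_u=1$. Elsewhere, $\exp(\iota\varphi_b^\omega)$ is a constant sign over the life of each cohort, and we use the first reading with the loading multiplied by that sign. The factors are independent with law $\mu$, so every $\mathbb P_\omega$ is in $\mathcal S_\delta$. Apart from the appended coordinates,
$$C_{it}=(-1)^{\omega_1+\dots+\omega_\nu}\langle f_t,\lambda\rangle .$$

Give $\omega$ the uniform prior, and reveal $f$ and all other variables that generate the data. Only the values of $f$ in the interior of segment $u$ carry information on $\omega_u$. Because $\mu_\pi=\mu$, their law depends on $\omega_u$ alone. The $\omega_u$ are thus independent under the posterior.

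Let $\chi$ be the posterior mean of $(-1)^{\omega_1+\dots+\omega_\nu}$. Then $E|\chi|=\mathrm{TV}^\nu$, where $\mathrm{TV}$ is the distance between the two laws of one segment. By (A.7), $1-\mathrm{TV}\ge\frac12\exp(-8\kappa)$, so $E|\chi|\le\exp(-1/2)$. The posterior risk of any estimator is at least $|\langle f_t,\lambda\rangle|(1-|\chi|)$. The last window is not interior to a segment, so $(f_t,\lambda)$ is independent of $\chi$. The Bayes risk is therefore at least $c$.

*Case 2: $\kappa=m$.* Let $e=\varepsilon$, and let $\Lambda_{ja}=\pm1$ and $F_{sa}=\pm2a$ with independent fair signs. Make two changes: set $\Lambda_{j1}=1$ in $V_0$, and replace each $F_{s1}$ by zero independently with probability $1/2$. The eigenvalues of $\Sigma_F\Sigma_\Lambda$ are the first $r$ of $2,16,36,\dots$, so this law is in $\mathcal S_\delta$.

The hypothesis on $h$ gives $H-1\ge2^m$. With probability at least $1-\exp(-1)$, the first factor therefore vanishes throughout one of the windows $1,\dots,H-1$. Reverse the sign of the first coordinate of every factor and loading beyond the first such window. This map preserves the joint law and leaves the observed data unchanged. It changes $C_{it}$ by $2|F_{t1}|$, which equals $4$ with probability $1/2$, independently of the earlier windows. Every estimator thus has risk at least $c$. ∎

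**Proof of Corollary 1.** Here $h=2N/m-1$, so $h/m\asymp N/m^2$. Part (i) follows from Proposition 2 and from Proposition 3(a) with $\delta=0$.

For part (ii), if $m\ge K\log N$ and $N$ is large, then $\kappa=m$, $h\le m\exp(c\kappa)$ and $\rho\asymp m^{-1/2}$. If $m\le c\log N$, then $h\ge Km\exp(8m)$ for large $N$, and Proposition 3(c) applies.

For part (iii), $\log(h/m)=(1-2a)\log N+O(1)$. The first condition on $\delta$ gives the hypothesis of Proposition 3(b), together with $m\delta\to\infty$. The second gives the hypothesis of Proposition 3(c). ∎

**Proof of Proposition 4.** The error of the proposed estimator is $m^{-1}\sum_{i\in V_0}(C_{it}-\hat C_{it}+e_{it})$. By W(b), the average of the $e_{it}$ has expected absolute value at most $Km^{-1/2}$. This proves the upper bounds.

For the lower bounds, set all treated outcomes to zero in the constructions for Propositions 1(a), 3(a) and 3(c). Then $\theta_t=-\bar\Lambda'F_t-\bar\varepsilon$, where $\bar\Lambda$ is the mean loading in $V_0$. The variable $\bar\varepsilon\sim N(0,1/m)$ is independent of the data, the factors and the loadings. The risk is therefore at least $E|\bar\varepsilon|\ge cm^{-1/2}$. By Jensen's inequality, it is also at least the risk of estimating $\bar\Lambda'F_t$.

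Each construction applies with $\bar\Lambda$ in place of $\Lambda_i$. In Proposition 1(a) and in Case 2 above, the first coordinate of $\bar\Lambda$ equals one. In the complex example, the mean loading $\lambda$ satisfies $E|\lambda|\ge E\,\mathrm{Re}\,\lambda\ge c$, because the loadings in $V_0$ are uniform on the right half of the disc. ∎
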